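# The Price of Querying Near-Ties in Active Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical rules for collecting preference labels score each pair of responses by its own confidence interval, favoring intervals that are wide and close to a tie. We determine how much such rules lose against the optimal experimental design. In the linear Bradley–Terry model with unit-norm features in dimension $d$, the greedy remaining-uncertainty rule and the greedy D-optimal rule can each lose a factor of order $d$, even on the same instance. Alternating the two loses only $O(\sqrt d)$ on every instance, and no rule that favors wide and nearly tied intervals has a better worst case. The upper and lower bounds match for every profile of margins. We also bound the label complexity of the remaining-uncertainty rule on arbitrary instances, and show that its leading term is optimal on every comparison graph.

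## 1 Introduction

Reward models for aligning language models are fitted to human comparisons of responses. Comparisons are expensive, so the choice of which pairs to label matters.

Zhao and Jun (2026) study how to learn the preferred response of every pair in a pool. They argue that a learner should consider where a pair's confidence interval lies as well as how wide it is, and they derive two algorithms from this idea. The first solves a sequence of design problems and nearly attains an instance-dependent complexity $\rho^*$. The second greedily queries the pair with the largest *remaining uncertainty*, which is its confidence width minus its estimated margin. They run the greedy rule on real preference data, but analyze it only on one instance with orthogonal features.

The first algorithm accounts for what a label on one pair reveals about the others. The second only ranks the intervals. This suggests a question: *how close to $\rho^*$ can a learner get by favoring wide intervals near the decision boundary?*

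Our answer has three parts.

- **Upper bound.** Alternating the greedy rule with the D-optimal rule has leading term at most $\sqrt{\rho^*\cdot d/\Delta^2}$, where $\Delta$ is the smallest margin. This is the geometric mean of the instance-optimal and worst-case complexities. It follows from a finer bound $\Gamma$ that depends on all the margins.
- **Lower bound.** In the worst case over instances with given bounds on the margins and on $\rho^*$, every rule of this kind needs order $\Gamma\log(1/\delta)$ labels, whatever its stopping rule.
- **The greedy rule alone.** Its cost is bounded by a sum over a minimum-margin basis of the pool. This is optimal for comparison graphs and can be off by a factor $d$ for unit-norm features.

For unit-norm features, the worst-case ratios of the leading term to $\rho^*$ are as follows.

| Sampling rule | Ratio |
|---|---|
| Remaining uncertainty | $\Theta(d)$ |
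| D-optimal | $\Theta(d)$ |
| The better of these two on each instance | $\Theta(d)$ |
| The two in alternation | $\Theta(\sqrt d)$ |
| Any monotone rule (Definition 2) | $\Omega(\sqrt d)$ |

**Notation.** We write $\mu(x)=1/(1+e^{-x})$, $\|z\|_A^2=z^\top Az$ and $\Lambda=\log(1/\delta)$. For singular $A\succeq0$, we set $\|z\|^2_{A^{-1}}=\sup_v(2z^\top v-v^\top Av)$, which may be infinite.

## 2 Related Work

The remaining-uncertainty score is the straddle heuristic for level set estimation (Bryan et al., 2005). Gotovos et al. (2013) analyze a version of it through the information gain, which for linear features gives a complexity of order $d/\Delta^2$ up to logarithms. Wu et al. (2024) analyze a related index rule through the sum of inverse squared margins over all arms. Our quantity $\Gamma$ is at most both of these and can be smaller than both by a factor of order $\sqrt d$. The greedy D-optimal rule is due to Wynn (1970). Adding exploration to boundary sampling is an old heuristic (Osugi et al., 2005), but we know of no earlier result that determines its worst-case ratio to the optimal design.

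Algorithms that optimize a design attain the instance-optimal rate asymptotically or up to logarithms in linear models (Fiez et al., 2019; Degenne et al., 2020; Mason et al., 2022). Logistic counterparts are given by Jun et al. (2021) and Zhao and Jun (2026). These methods lie outside the class we study, as do look-ahead rules that use covariances between arms (Xu et al., 2018).

It has long been known that arms whose status is already settled can be the most informative ones (Soare et al., 2014; Lattimore and Szepesvári, 2017). The closest lower bound we know is that of Wagenmaker et al. (2021), who show that optimistic algorithms can lose a square-root-of-dimension factor in regret. Our class also includes rules that keep sampling settled arms, and our lower bound comes with a matching algorithm.

Our proofs use the log-determinant argument of Abbasi-Yadkori et al. (2011), including its counting form (Kim et al., 2022). Our main potential is a Gaussian mutual information, a quantity used as an objective in transductive active learning (Hübotter et al., 2024). Here it is taken with respect to the unknown optimal design and appears only in the analysis.

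## 3 Preliminaries

We use the model of Zhao and Jun (2026). Each pair of responses is an *arm* $z\in\mathcal Z$. The $n$ arms span $\mathbb R^d$ and have norm at most one. Querying $z$ returns an independent label $y\sim\mathrm{Bern}(\mu(z^\top\theta^*))$. The learner must return a parameter with the same sign as $\theta^*$ on every arm.

Let $m(z)=|z^\top\theta^*|>0$ be the margin of $z$, and let $w_z=\dot\mu(z^\top\theta^*)\le1/4$. As in their work, a number $0<\kappa_0\le\min_zw_z$ is known. For a distribution $\lambda$ on $\mathcal Z$, put $H(\lambda)=\sum_z\lambda_zw_zzz^\top$, and define

$$\rho^*=\inf_{\lambda:\,H(\lambda)\succ0}\ \max_{z\in\mathcal Z}\frac{\|z\|^2_{H(\lambda)^{-1}}}{m(z)^2}.$$

The *information matrix* of a list of queries is $H=\sum_sw_{z_s}z_sz_s^\top$. Its plug-in version $\hat H$ uses an estimate in place of $\theta^*$.

Let $r(\varepsilon)=\dim\operatorname{span}\{z:m(z)\le\varepsilon\}$. The *successive margins* are $\Delta_i=\min\{\varepsilon:r(\varepsilon)\ge i\}$ for $i\le d$, and $\Delta=\Delta_1$. They are the margins of the basis obtained by scanning the arms in order of increasing margin. Define

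$$M_k=\sum_{i\le k}\frac1{\Delta_i^2},\qquad \Gamma=\max_{1\le k\le d}\min\Big\{M_k,\ \frac{d\rho^*}{k}\Big\}.\tag{1}$$

Since $M_k\le k/\Delta^2$,

$$\Gamma\le\min\big\{M_d,\ d\rho^*,\ \sqrt{d\rho^*}/\Delta\big\}.\tag{2}$$

If all arms have unit norm, then $H(\lambda)\preceq I/4$ gives $\rho^*\ge4/\Delta^2$. In that case

$$\Delta^{-2}\le\Gamma\le\tfrac12\sqrt d\,\rho^*,\qquad M_d\le\tfrac14d\rho^*.\tag{3}$$

Our lower bounds need only a weak form of the $\delta$-PAC property.

**Definition 1.** A parameter is *admissible* if all its logits lie in $[-1,1]\setminus\{0\}$. A strategy is *$\delta$-sound* if, under every admissible parameter, it returns a wrong answer with probability at most $\delta$. We write $\tau$ for the number of labels used when it returns, with $\tau=\infty$ if it never does.

The next definition formalizes a preference for wide, nearly tied intervals.

**Definition 2.** Given an information matrix $H$, an arm $z$ is *dominated* if some arm $z'$ satisfies

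$$m(z')\le m(z)-\tfrac12\qquad\text{and}\qquad\|z'\|_{H^{-1}}>2\|z\|_{H^{-1}}.$$

A run is *$b$-monotone* if it can be cut into consecutive segments so that the number of segments plus the number of dominated queries is at most $b$. Each query is judged by the information matrix of the earlier queries in its segment.

The allowance $b$ accommodates a warm-up. The segments accommodate algorithms that restart with fresh data.

**Remark 1.** Consider a rule that maximizes a score $f_t(\text{width},|\text{estimated logit}|)$. Suppose the score strictly increases when the width increases and the second argument decreases together. This covers remaining uncertainty, uncertainty sampling, the maximum-width rule of Das et al. (2025), the D-optimal rule, and any schedule that switches among them.

If all estimated logits are within $1/16$ of the truth, then $|\ddot\mu|\le\dot\mu$ puts the plug-in widths within a factor $e^{\pm1/32}$ of the true widths. Such a rule then never selects a dominated arm.

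### 3.1 Confidence Intervals

For $\alpha\ge1$, rounding up a G-optimal design (Kiefer and Wolfowitz, 1960) gives a warm-up list $W(\alpha)$ with

$$|W(\alpha)|\le16\kappa_0^{-1}d\alpha+d^2,\qquad\max_z\|z\|^2_{H^{-1}}\le\frac1{16\alpha}.\tag{4}$$

A sequential rule needs intervals that remain valid when queries depend on labels. The following bound is of a standard type (compare Faury et al., 2020). Appendix A.1 proves it for completeness.

**Lemma 1.** Let $\beta=400(d\log(3T)+\Lambda+2)$. Consider any strategy that begins with $W(\beta)$ and makes at most $T$ queries in total. With probability at least $1-\delta$, at all times after the warm-up, the maximum likelihood estimate (MLE) exists and satisfies $\|\hat\theta-\theta^*\|_H\le\sqrt\beta/4$.

For batches we use Theorem 1 of Jun et al. (2021), combined with a union bound over arms.

**Lemma 2.** There is an absolute constant $C_0\ge1$ with the following property. Let $\delta\le1/e$ and $L=\log(2n/\delta)$. Suppose a list fixed in advance satisfies $\max_z\|z\|^2_{H^{-1}}\le1/(C_0(d+L))$. Then, with probability at least $1-\delta$, its MLE satisfies

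$$|z^\top(\hat\theta-\theta^*)|\le\tfrac14\sqrt{C_0L}\,\|z\|_{H^{-1}}\quad\text{for all }z\in\mathcal Z.$$

### 3.2 Intuition

Suppose $k$ near-ties of margin $\Delta$ share a common direction, and the $i$th also has a private component $e_i/\sqrt k$. Labeling each one separately costs about $k/\Delta^2$. If each $e_i$ is itself an arm, its component can be measured with only $1/(k\Delta^2)$ labels. The optimal design then costs about $1/\Delta^2$ in total.

Now give these helper arms large margins. The greedy rule abandons them once their signs are known. Add about $d$ irrelevant arms that lie closer to the boundary than the helpers. A monotone rule must sample each of these about as often as a helper, so using the helpers costs $d/(k\Delta^2)$. The cheaper option costs $\min\{k,d/k\}/\Delta^2$, which peaks at $k=\sqrt d$.

The upper bound shows that nothing worse can happen. Ignoring the confidence parameter, $t$ steps of D-optimal sampling match the optimal design in all but about $d\rho^*/t$ directions. The greedy steps fill in each remaining direction at cost $1/\Delta^2$. Solving $t=d\rho^*/(t\Delta^2)$ gives the geometric mean.

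## 4 Active Preference Learning via Alternation

### 4.1 Sequential Algorithm

> **Algorithm 1: Alternating rule.** Input: $\mathcal Z,\delta,\kappa_0$ and a budget $T$.
>
> Take $\beta$ from Lemma 1 and query $W(\beta)$. For $t=1,2,\dots$:
> 1. Compute the MLE $\hat\theta_t$ and the matrix $\hat H_t$ from all labels so far.
> 2. Set $D_t(z)=\sqrt\beta\|z\|_{\hat H_t^{-1}}$ and $\mathsf{RU}_t(z)=D_t(z)-|z^\top\hat\theta_t|$.
> 3. If $\mathsf{RU}_t(z)<0$ for every $z$, return $\hat\theta_t$.
> 4. If $t$ is odd, query $\arg\max_z\dot\mu(z^\top\hat\theta_t)D_t(z)^2$ (D-optimal step).
> 5. If $t$ is even, query $\arg\max_z\mathsf{RU}_t(z)$ (greedy step).
>
> Give up if a query would exceed the budget or the MLE does not exist.

Write $N_0=|W(\beta)|$. The bound (4) on $N_0$ does not involve the margins.

**Theorem 1 (Label complexity).** With probability at least $1-\delta$, Algorithm 1 returns no wrong answer and uses at most

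$$N_0+2+4000\,\beta\,\Gamma$$

labels. On the same event, it returns an answer whenever $T$ exceeds this bound.

The proof is in Appendix A.3. We have not optimized the constants.

### 4.2 Batched Algorithm

The parameter $\beta$ is of order $\Lambda$ once $\Lambda\ge d\log T$. At moderate confidence, the term $d\log T$ can be removed by phased elimination in the style of Fiez et al. (2019), with alternation used to build each batch. For $\ell\ge0$, let

$$\varepsilon_\ell=2^{-\ell-2},\qquad L_\ell=\log\frac{6n(\ell+1)^2}{\delta},\qquad\beta_\ell=C_0L_\ell.$$

> **Algorithm 2: Batched alternating rule.** Set $\mathcal Z_0=\mathcal Z$. For $\ell=0,1,\dots$, while $\mathcal Z_\ell\ne\emptyset$:
> 1. Start a new list with $W(C_0(d+L_\ell))$.
> 2. If $\ell\ge1$, let $D(z)=\sqrt{\beta_\ell}\|z\|_{\hat H^{-1}}$, where $\hat H$ uses $\hat\theta_0$ and the current list. Until $D(z)<\varepsilon_\ell$ on all of $\mathcal Z_\ell$, alternately append $\arg\max_{z\in\mathcal Z}\dot\mu(z^\top\hat\theta_0)D(z)^2$ and $\arg\max_{z\in\mathcal Z_\ell}D(z)$.
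> 3. Query the list and compute the MLE $\hat\theta_\ell$ from these labels alone.
> 4. Record the estimated sign of each $z\in\mathcal Z_\ell$ with $|z^\top\hat\theta_\ell|>\varepsilon_\ell$. The other arms of $\mathcal Z_\ell$ form $\mathcal Z_{\ell+1}$.
>
> Return any parameter consistent with the recorded signs.

**Theorem 2 (Batched label complexity).** Let $\ell^*=1+\max\{0,\lceil\log_2(1/\Delta)\rceil\}$ and $L=\log(2n\ell^*/\delta)$. With probability at least $1-\delta$, Algorithm 2 returns a correct answer within $\ell^*$ batches and

$$C(\Gamma+\Delta^{-2})L+C\ell^*\kappa_0^{-1}d(d+L)$$

labels, where $C$ is an absolute constant.

The proof is in Appendix A.4. For unit-norm arms, (3) bounds the first term by $O(\Gamma L)=O(\sqrt d\,\rho^*L)$.

### 4.3 Optimality among Monotone Rules

**Theorem 3 (Lower bound).** Let $d\ge8$, $0<\bar\Delta_1\le\dots\le\bar\Delta_d\le1/8$ and $\rho\ge4d$. Let $\bar\Gamma$ be the value of (1) at these margins, with $\rho$ in place of $\rho^*$. There is an instance with the following properties.

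1. It has at most $2d$ arms and an admissible $\theta^*$. It satisfies $\Delta_i\ge\bar\Delta_i$ for all $i$, and $\rho^*\le168\rho$.
2. If $\rho\ge\bar\Delta_1^{-2}$, all its arms have unit norm.
3. For every $\delta\le1/16$ and every $\delta$-sound strategy, with $b=\rho\Lambda/(2d)$,

$$\mathbb P\Big(\tau<\frac{\bar\Gamma\Lambda}{256}\ \text{ and the run is $b$-monotone}\Big)<\frac12 .$$

The proof is in Appendix B.1. The strategy may be tailored to the instance and may use any estimator and stopping rule. The instance has $\Gamma\le168\bar\Gamma$, so the quantity $\Gamma$ in Theorem 1 cannot be improved by more than a constant.

Taking $\bar\Delta_i=\Delta$ and $\rho=\Delta^{-2}$ gives a unit-norm instance with $\bar\Gamma\ge\lfloor\sqrt d\rfloor/\Delta^2$. Monotone rules need $\Omega(\sqrt d\,\rho^*\Lambda)$ labels on it, which matches (3).

Both of our algorithms are subject to this bound. On their high-probability events, only warm-up queries can be dominated. The D-optimal steps are covered by Remark 1, and the proofs show that all other steps query arms of margin at most $3/8$. Take $\kappa_0=1/6$ and $T$ polynomial in $d$, $\Lambda$ and $1/\Delta$. The warm-ups then grow logarithmically in $1/\Delta$, whereas $b=\Lambda/(2d\Delta^2)$.

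## 5 The Greedy Rule Alone

The greedy rule of Zhao and Jun (2026), equipped with the warm-up and intervals above, is Algorithm 1 with every step greedy.

**Theorem 4 (Single rules).** If every step of Algorithm 1 is greedy, Theorem 1 holds with the bound $N_0+454\,\beta M_d$. If every step is D-optimal, it holds with the bound $N_0+320\,\beta d\rho^*$.

The proof is in Appendix A.3. On the orthogonal instance of Zhao and Jun, $M_d=d-1+\varepsilon^{-2}$, which recovers their leading term. For many other pools, $M_d$ also matches their lower-bound characteristic

$$T^\star_{\rm KL}=\Big(\sup_\lambda\inf_\theta\sum_z\lambda_z\,\mathrm{kl}\big(\mu(z^\top\theta^*),\mu(z^\top\theta)\big)\Big)^{-1}.$$

Here $\mathrm{kl}$ is the Bernoulli divergence, and $\theta$ ranges over parameters that change the sign of some logit or make it zero.

**Proposition 1.** If the arms are $(e_i-e_j)/\sqrt2$ for the edges $ij$ of a connected graph, viewed in their span, then $M_d\le T^\star_{\rm KL}/4$. If the arms are unit vectors whose pairwise inner products are at most $\chi$ in absolute value, then $M_d\le(1+d\chi^2)T^\star_{\rm KL}/8$.

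The proof is in Appendix A.5. Thus querying near-ties has an optimal leading term in the classical Bradley–Terry model on any comparison graph, with a constant that does not depend on the size of the logits.

With correlated features, both halves of Algorithm 1 can fail on the same instance.

**Theorem 5 (Separation).** Let $d\ge256$ and $0<\Delta\le1/(2\sqrt d)$. There is a unit-norm instance with smallest margin $\Delta$ and $\rho^*\le168/\Delta^2$ on which the following holds. Let $\delta\le1/16$ and $b=\Lambda/(2d\Delta^2)$, and consider two types of run.

- **(a)** At most $b$ queries go to arms of margin at least $1/2$.
- **(b)** An initial block of at most $b$ queries spans $\mathbb R^d$. Every later query $z$ satisfies $\|z\|_{H^{-1}}\ge\frac12\max_{z'}\|z'\|_{H^{-1}}$ for the current information matrix $H$.

For either type, a $\delta$-sound strategy produces a run of that type with $\tau<d\Lambda/(256\Delta^2)$ with probability less than $1/2$.

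The proof is in Appendix B.2. Suppose $N_0\le b$ and the event of Lemma 1 holds. Then the greedy rule produces runs of type (a). The maximum-width and D-optimal rules produce runs of type (b), because $w_z\in[1/6,1/4]$ on this instance.

## 6 Conclusion

With unit-norm features, ranking pairs by their own confidence intervals costs a factor $\Theta(\sqrt d)$ over the optimal design in the worst case. Alternating two existing rules attains this factor, although neither rule does so alone. Our bounds retain a warm-up proportional to $\kappa_0^{-1}$, and we have not tested the algorithms empirically. It remains open whether the fully sequential rule needs the term $d\log T$ that batching removes.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Put $L=\beta/400$ and $S=\sum_s(y_s-\mu(z_s^\top\theta^*))z_s$. Let $K$ be the unit ball of the norm $v\mapsto\max_z|z^\top v|$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(v^\top S-\|v\|_H^2)$ is a supermartingale for each $v\in K$.

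Take a $(1/T)$-net of $K$ with at most $(3T)^d$ points. Replacing $v$ by its nearest net point changes $v^\top S$ by at most $1$ and $\|v\|_H^2$ by at most $1/2$. Ville's inequality and a union bound give, with probability at least $1-\delta$,

$$v^\top S\le\|v\|_H^2+L\qquad\text{for all }v\in K\text{ and all times}.$$

After the warm-up, (4) shows that $\|v\|_H\le\sqrt\beta/4=5\sqrt L$ implies $\max_z|z^\top v|\le1/16$. If $S\neq0$, we may therefore take $v=\sqrt L\,H^{-1}S/\|S\|_{H^{-1}}$. This yields $\|S\|_{H^{-1}}\le2\sqrt L$.

Let $\mathcal L$ be the log-likelihood. When $\|v\|_H=5\sqrt L$, Taylor's theorem and $|\ddot\mu|\le\dot\mu$ give

$$\mathcal L(\theta^*+v)-\mathcal L(\theta^*)\le v^\top S-\tfrac12e^{-1/16}\|v\|_H^2\le10L-11L<0.$$

The function $\mathcal L$ is strictly concave, so its maximizer exists and lies inside this ellipsoid. ∎

### A.2 Deterministic Analysis of the Two Steps

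We treat both algorithms together. In this subsection, $m:\mathcal Z\to(0,\infty]$ is any function that is finite somewhere and satisfies $w_z\ge1/5$ whenever $m(z)\le1/2$. The true margins qualify, since $\dot\mu(1/2)>1/5$. We define $r,M_k,\rho^*,\Gamma$ from $m$, with $1/\infty=0$.

Fix $\beta\ge1$, a matrix $H_1\succ0$ and arms $z_1,\dots,z_N$. Let

$$H_{t+1}=H_t+w_{z_t}z_tz_t^\top,\qquad \sigma_t(z)=\sqrt\beta\|z\|_{H_t^{-1}},$$

$$p_t=w_{z_t}\|z_t\|^2_{H_t^{-1}},\qquad g_t=\max_zw_z\|z\|^2_{H_t^{-1}}.$$

Assume $\sigma_1(z)\le1/4$ for all $z$. Both $\sigma_t(z)$ and $g_t$ are nonincreasing in $t$, and $p_t\le g_t\le1$.

Call $t$ an *exploration step* if $p_t\ge g_t/3$. Call it a *near-tie step* if there is $R_t\ge0$ with

$$\tfrac12\sigma_t(z)-m(z)\ \le\ R_t\ \le\ \tfrac32\sigma_t(z_t)-m(z_t)\qquad\text{for all }z.\tag{5}$$

**Lemma 3.** Let $E$ be a set of steps, none earlier than $t$. Suppose the arms queried in $E$ span at most $q$ dimensions and satisfy $w_z\|z\|^2_{H_t^{-1}}\le g$. Then

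$$\sum_{s\in E}\log(1+p_s)\le q\log(1+g|E|/q).$$

*Proof.* Omitting the updates made after $H_t$ outside $E$ can only increase each $p_s$. By the matrix determinant lemma, the sum is therefore at most $\log\det(I+G)$, where

$$G=H_t^{-1/2}\Big(\sum_{s\in E}w_{z_s}z_sz_s^\top\Big)H_t^{-1/2}.$$

This matrix has rank at most $q$ and trace at most $g|E|$. Concavity of the logarithm finishes the proof. ∎

**Lemma 4.** If $t$ is a power of two and all odd steps before $t$ are exploration steps, then $g_t\le64d/t$.

*Proof.* The cases $t=1,2$ follow from $g_t\le1$. Assume the bound at some $t\ge2$. Each of the $t/2$ odd steps in $[t,2t)$ has $\log(1+p_s)\ge\log(1+g_{2t}/3)\ge g_{2t}/4$. Lemma 3 gives $tg_{2t}/8\le d\log33\le4d$, which is the bound at $2t$. ∎

**Lemma 5.** Any set $E$ of near-tie steps can be partitioned into sets $E_j$, $j\ge1$, such that

$$p_s\ge\frac{4^{-j}}{45\beta}\quad\text{for }s\in E_j,\qquad\qquad|E_j|\le340\,\beta\,4^j\,r(2^{-j}).$$

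*Proof.* For $s\in E$, let $\bar R_s=\min\{R_{s'}:s'\in E,\ s'\le s\}$ and $a_s=m(z_s)+\bar R_s$. By (5) and the monotonicity of $\sigma$,

$$a_s\le\tfrac32\sigma_s(z_s)\le\tfrac38,\qquad\sigma_s(z)\le2(m(z)+\bar R_s)\quad\text{for all }z.\tag{6}$$

Let $E_j=\{s\in E:2^{-j-1}<a_s\le2^{-j}\}$ and $x=4^{-j}/\beta\le1$. For $s\in E_j$, (6) gives $w_{z_s}\ge1/5$ and $\sigma_s(z_s)\ge2^{-j}/3$. Hence $p_s\ge x/45$, and so $\log(1+p_s)\ge x/46$.

Suppose $E_j$ is nonempty, and let $t$ be its first step. Then $\bar R_t\le2^{-j}$. Every arm $z$ queried in $E_j$ has $m(z)\le2^{-j}$, so (6) gives $w_z\|z\|^2_{H_t^{-1}}\le4x$. These arms span at most $q=r(2^{-j})$ dimensions.

With $y=x|E_j|/q$, Lemma 3 gives $y\le46\log(1+4y)$. This fails at $y=340$, and $\log(1+4y)/y$ is decreasing. Hence $y\le340$. ∎

Exchanging the order of summation shows that, for each integer $k\le d$,

$$\sum_{j\ge1}4^j\min\{r(2^{-j}),k\}=\sum_{i\le k}\ \sum_{j\ge1:\,2^{-j}\ge\Delta_i}4^j\le\tfrac43M_k.\tag{7}$$

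**Lemma 6.**

1. If all steps are near-tie steps, then $N\le454\beta M_d$.
2. If all steps are exploration steps, and at each step some arm has $\sigma_t(z)\ge\frac23m(z)$, then $N\le320\beta d\rho^*$.
3. If odd steps are exploration steps and even steps are near-tie steps, then $N\le2+4000\beta\Gamma$.

*Proof.* Part 1 follows from Lemma 5 and (7) with $k=d$.

For the other parts, choose $\lambda$ with $H(\lambda)\succ0$ whose objective value is at most $\frac{10}9\rho^*$. Set

$$A=5\beta\rho^*H(\lambda),\qquad U_t=\operatorname{tr}(H_t^{-1}A).$$

Then $\beta\|z\|^2_{A^{-1}}\le\frac29m(z)^2$ for every arm, so

$$\sigma_t(z)\ge\tfrac23m(z)\quad\Longrightarrow\quad\|z\|^2_{A^{-1}}\le\tfrac12\|z\|^2_{H_t^{-1}}.\tag{8}$$

Since $A\preceq U_tH_t$, the existence of such an arm forces $U_t\ge2$. The definition of $A$ also gives $U_t\le5\beta\rho^*g_t$. By Lemma 4, whenever $t$ is a power of two and such an arm exists,

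$$2\le U_t\le320\beta d\rho^*/t.\tag{9}$$

Part 2 follows by taking the power of two with $t\le N<2t$.

For part 3, assume $N\ge3$ and take a power of two $t\ge2$ with $2t-1\le N<4t$. Let $E$ consist of the $t/2$ even steps in $[t,2t)$. By (5), the arm queried at each of these steps satisfies the hypothesis of (8). In particular, (9) holds at $t$.

Define the potential

$$\Psi_s=\log\det(H_s+A)-\log\det H_s\ \ge0.$$

It measures the information that the optimal design would still add at step $s$. We have $\Psi_t\le U_t$, and every step satisfies

$$\Psi_s-\Psi_{s+1}=\log\frac{1+p_s}{1+w_{z_s}\|z_s\|^2_{(H_s+A)^{-1}}}\ \ge0.$$

For $s\in E$, (8) bounds the denominator by $1+p_s/2$. The decrease is then at least $p_s/(2+2p_s)\ge p_s/4$. Hence $\sum_{s\in E}p_s\le4U_t$.

Partition $E$ as in Lemma 5. The lower bound on $p_s$ and the inequality $U_t\ge2$ give

$$|E_j|\le180\,\beta\,4^jU_t\le340\,\beta\,4^j\lfloor U_t\rfloor.$$

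Let $k=\min\{d,\lfloor U_t\rfloor\}\ge1$. Combining this with the other bound in Lemma 5 gives $|E_j|\le340\beta4^j\min\{r(2^{-j}),k\}$. Summing over $j$ with (7) yields

$$t=2|E|\le908\,\beta M_k.$$

On the other hand, $k\le U_t$ and (9) give $t\le320\beta d\rho^*/k$. Thus $t\le908\beta\Gamma$, and $N<4t\le4000\beta\Gamma$. ∎

### A.3 Proofs of Theorems 1 and 4

Work on the event of Lemma 1. Let $H_t$ be the information matrix before step $t$, and let $m$ be the true margin. By (4), $\sigma_1(z)\le1/4$. By Cauchy–Schwarz,

$$|z^\top(\hat\theta_t-\theta^*)|\le\sigma_t(z)/4\le1/16.$$

The plug-in weights are therefore within a factor $e^{\pm1/16}$ of $w_z$, and $D_t(z)$ is within a factor $e^{\pm1/32}$ of $\sigma_t(z)$. This has three consequences.

First, the estimation error on $z$ is less than $D_t(z)$. Any returned parameter thus has the correct signs.

Second, a D-optimal step has $p_t\ge e^{-1/4}g_t$, so it is an exploration step.

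Third,

$$\tfrac12\sigma_t(z)-m(z)\le\mathsf{RU}_t(z)\le\tfrac32\sigma_t(z)-m(z).$$

A query is made only when $R_t=\max_z\mathsf{RU}_t(z)\ge0$. At every query, some arm therefore has $\sigma_t(z)\ge\frac23m(z)$, and every greedy step satisfies (5).

The three label bounds now follow from the three parts of Lemma 6. If $T$ exceeds the relevant bound, the budget is never exhausted, so the algorithm returns. ∎

### A.4 Proof of Theorem 2

Given the earlier phases, the list in phase $\ell$ is fixed before its labels are drawn. Its warm-up meets the condition of Lemma 2 at confidence $\delta/(3(\ell+1)^2)$. With probability at least $1-\delta$, the conclusion of that lemma holds in every phase. We work on this event.

*Correctness.* In phase $0$, all logit errors are at most $1/16$. In later phases, $D(z)$ is consequently within a factor $e^{\pm1/32}$ of $\sqrt{\beta_\ell}\|z\|_{H^{-1}}$. In every phase, the errors on $\mathcal Z_\ell$ are thus at most $\varepsilon_\ell/2$.

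It follows that all recorded signs are correct, so a consistent parameter exists. It also follows that, for $\ell\ge1$,

$$\mathcal Z_\ell\subseteq\{z:m(z)\le\gamma_\ell\},\qquad\text{where }\gamma_\ell=3\varepsilon_\ell\le3/8.$$

In particular, there are at most $\ell^*$ phases.

*Cost of one phase.* For $\ell\ge1$, let $m'=\varepsilon_\ell$ on $\mathcal Z_\ell$ and $m'=\infty$ elsewhere. The appended arms satisfy part 3 of Lemma 6 for $m'$, with $R_t=\max_{z\in\mathcal Z_\ell}D(z)-\varepsilon_\ell$. Since $m\le3m'$, the design complexity of $m'$ is at most $9\rho^*$. By (2), the number of appended arms is at most

$$2+36000\,\beta_\ell\,c_\ell,\qquad\text{where }c_\ell=\min\big\{r(\gamma_\ell)/\gamma_\ell^2,\ \sqrt{d\rho^*}/\gamma_\ell\big\}.$$

*Sum over phases.* Let $G=\max\{\Gamma,\Delta^{-2}\}$, and let $k\ge1$ be the largest index with $M_k\le G$. By the geometric summation in (7), the phases with $r(\gamma_\ell)\le k$ contribute at most $\frac43G$ to $\sum_\ell c_\ell$.

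If there are other phases, then $k<d$ and $M_{k+1}>\Gamma$. By (1), $d\rho^*\le(k+1)\Gamma\le2kG$. These phases have $\gamma_\ell\ge\Delta_k\ge\sqrt{k/M_k}\ge\sqrt{k/G}$. Their contribution is at most a geometric sum bounded by

$$2\sqrt{2kG}\,\sqrt{G/k}=2\sqrt2\,G.$$

Hence $\sum_\ell c_\ell\le5G$. Adding the warm-up lengths from (4) completes the proof. ∎

### A.5 Proof of Proposition 1

Let $z_1,\dots,z_d$ be a basis of arms with $m(z_i)=\Delta_i$. Choose vectors $v_i$ with $z_i^\top v_i=1$, and put $\nu=\max_z\sum_i(z^\top v_i)^2$. Since $\dot\mu\le1/4$,

$$\mathrm{kl}(\mu(x),\mu(x'))\le(x-x')^2/8.\tag{10}$$

Fix $\lambda$, and let $I$ be the inner infimum in the definition of $T^\star_{\rm KL}$. The parameter $\theta^*-(z_i^\top\theta^*)v_i$ makes the logit of $z_i$ zero. Hence

$$I/\Delta_i^2\le\tfrac18\sum_z\lambda_z(z^\top v_i)^2.$$

Summing over $i$ gives $IM_d\le\nu/8$, so $M_d\le\nu T^\star_{\rm KL}/8$.

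For a graph, the basis is a spanning tree. Root the tree, let $c(i)$ be the child endpoint of edge $z_i$, and let $v_i$ be the projection of $\pm\sqrt2\,e_{c(i)}$ onto the span of the arms. The vertices $c(i)$ are distinct, so $\nu\le2$.

For unit vectors, take $v_i=z_i$. Then $\nu\le1+d\chi^2$. ∎

## B Lower Bounds

Both lower bounds use the following change of measure.

**Lemma 7.** Let $\delta\le1/16$ and let $\theta^*$ be admissible. Let $\mathcal N$ be a finite set of query-count vectors that is closed under decreasing coordinates. Suppose a $\delta$-sound strategy returns with its counts in $\mathcal N$ with probability at least $1/2$. Then some $\bar N$ in the convex hull of $\mathcal N$ satisfies

$$\frac18\sum_z\bar N_z\big(z^\top(\theta-\theta^*)\big)^2\ge\frac{3\Lambda}{16}$$

for every admissible $\theta$ whose signs differ from those of $\theta^*$.

*Proof.* Abort the strategy just before its counts would leave $\mathcal N$. Let $\bar N$ be the expected counts of the resulting strategy under $\theta^*$. It returns the signs of $\theta^*$ with probability $p\ge1/2-\delta\ge7/16$ under $\theta^*$, and with probability $p'\le\delta$ under $\theta$.

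Lemma 1 of Kaufmann et al. (2016) states that the sum over arms of expected count times divergence is at least $\mathrm{kl}(p,p')$. Moreover,

$$\mathrm{kl}(p,p')\ge p\log(1/p')-\log2\ge\tfrac7{16}\Lambda-\tfrac14\Lambda.$$

Now apply (10). ∎

**The instance.** Fix $d\ge8$, an integer $1\le k\le d/4$, a number $\rho\ge4d$, and margins $0<\bar\Delta_1\le\dots\le\bar\Delta_k\le1/8$. Let $u,v,e_1,\dots,e_{d-2}$ be an orthonormal basis, and set

$$\theta^*=v+\sum_{i\le k}e_i+\frac12\sum_{j>k}e_j,\qquad\eta_i=\min\Big\{\frac12,\ \bar\Delta_i\sqrt{\rho/k}\Big\}\ \ge4\bar\Delta_i.$$

The pool consists of the following $d+k$ arms.

| Role | Arm | Margin |
|---|---|---|
| References | $v$ and $x=(u+v)/\sqrt2$ | $1$ and $1/\sqrt2$ |
| Helpers, $i\le k$ | $e_i$ | $1$ |
| Decoys, $j>k$ | $e_j$ | $1/2$ |
| Near-ties, $i\le k$ | $h_i=a_iu+\eta_ie_i+(\bar\Delta_i-\eta_i)v$ | $\bar\Delta_i$ |

If $\rho\ge\bar\Delta_1^{-2}$, choose $a_i\in[1/\sqrt2,1]$ so that $\|h_i\|=1$. Otherwise set $a_i=0$. In both cases, $a_i^2\le\rho\bar\Delta_i^2$ and $k\eta_i^2\le\rho\bar\Delta_i^2$.

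There are at least $d/2$ decoys, and each is orthogonal to every other arm. The first $k$ successive margins are $\bar\Delta_1,\dots,\bar\Delta_k$, and the rest are at least $1/2$.

To bound $\rho^*$, give mass $1/4$ to each reference, spread $1/4$ evenly over the helpers, and spread $1/4$ evenly over the decoys. These $d$ arms form a basis, and each has $w_z\ge1/6$. Expanding $h_i$ in this basis with $u=\sqrt2x-v$ gives

$$\|h_i\|^2_{H(\lambda)^{-1}}\le24\big(2a_i^2+(a_i+\eta_i)^2+k\eta_i^2\big)\le24\big(4a_i^2+3k\eta_i^2\big)\le168\rho\bar\Delta_i^2.$$

Each basis arm has $\|z\|^2_{H(\lambda)^{-1}}/m(z)^2\le96d\le24\rho$. Thus $\rho^*\le168\rho$.

For $i\le k$, the parameter $\theta^i=\theta^*-2(\bar\Delta_i/\eta_i)e_i$ is admissible. It reverses the sign of $h_i$ and changes only the logits of $h_i$ and $e_i$. Since $\bar\Delta_i^2/\eta_i^2\le4\bar\Delta_i^2+k/\rho$, the conclusion of Lemma 7 for $\theta^i$ implies

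$$2\bar\Delta_i^2\big(\bar N_{h_i}+\bar N_{e_i}\big)+\frac{k}{2\rho}\bar N_{e_i}\ge\frac{3\Lambda}{16}.$$

Summing the resulting bounds over $i$, we obtain

$$\max_{i\le k}\bar N_{e_i}\le\frac{\rho\Lambda}{4k}\quad\Longrightarrow\quad\sum_z\bar N_z\ge\frac{\Lambda\bar M_k}{32},\qquad\text{where }\bar M_k=\sum_{i\le k}\bar\Delta_i^{-2}.\tag{11}$$

### B.1 Proof of Theorem 3

Let $k_0$ attain the maximum defining $\bar\Gamma$, and use the instance with $k=\min\{k_0,\lfloor d/4\rfloor\}$. Properties 1 and 2 were verified above. Since $k_0/8\le k\le k_0$ and $\bar M_k/k$ is nonincreasing,

$$\bar M_k\ge\bar\Gamma/8,\qquad d\rho/k\ge\bar\Gamma.$$

We first limit how often a monotone run can query a helper. Consider a segment of length $s$. Some decoy $e_j$ is queried at most $2s/d$ times in it, so $\|e_j\|^2_{H^{-1}}\ge2d/s$ throughout the segment.

A helper $e_i$ that has already been queried $N\ge1$ times in the segment has $\|e_i\|^2_{H^{-1}}\le6/N$. Its margin exceeds that of $e_j$ by $1/2$, so it is dominated unless $N\le12s/d$. The segment therefore contains at most $1+12s/d$ undominated queries to $e_i$.

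Summing over segments, a $b$-monotone run of length at most $t$ queries each helper at most $b+12t/d$ times.

Let $t$ be the largest integer strictly below $\bar\Gamma\Lambda/256$, and suppose property 3 fails. Apply Lemma 7 to the count vectors with total at most $t$ and helper counts at most $b+12t/d$. Using $k\le d/4$ and $\bar\Gamma\le d\rho/k$,

$$b+\frac{12t}d\le\frac{\rho\Lambda}{8k}+\frac{12\rho\Lambda}{256k}\le\frac{\rho\Lambda}{4k}.$$

By (11), $t\ge\Lambda\bar M_k/32\ge\bar\Gamma\Lambda/256$, a contradiction. ∎

### B.2 Proof of Theorem 5

Use the instance with $k=\lfloor d/4\rfloor\ge64$, $\bar\Delta_i=\Delta$ and $\rho=\Delta^{-2}$. Then every $\eta_i$ equals $\eta=1/\sqrt k\le1/8$, and every $a_i$ equals a common value $a\ge1/\sqrt2$. Let $t$ be the largest integer strictly below $d\Lambda/(256\Delta^2)$. For each type, suppose the probability in question is at least $1/2$.

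*Type (a).* Each helper is queried at most $b\le\rho\Lambda/(4k)$ times. Lemma 7 and (11) give $t\ge k\Lambda/(32\Delta^2)\ge d\Lambda/(256\Delta^2)$, a contradiction.

*Type (b).* Consider a query after the initial block in a run of length at most $t$, and let $V=\max_z\|z\|^2_{H^{-1}}<\infty$. The least-queried decoy shows that $V\ge2d/t$.

Suppose the query is $x$, and $x$ has been queried $N\ge1$ times before. Then $V/4\le6/N$, so $N\le12t/d$.

Suppose instead that the query is $h_i$, and the near-ties have received $N\ge1$ earlier queries in total. Let $\bar h$ be the average of those $N$ arms. Then $H\succeq\frac N6\bar h\bar h^\top$. Also $h_i-\bar h=\eta(e_i-\bar e)$, where $\bar e$ is an average of helpers. Therefore

$$\tfrac12\sqrt V\le\|h_i\|_{H^{-1}}\le\sqrt{6/N}+2\eta\sqrt V\le\sqrt{6/N}+\tfrac14\sqrt V,$$

which gives $N\le96/V\le48t/d$.

The arms $x,h_1,\dots,h_k$ thus receive at most $b+2+60t/d$ queries together. The admissible parameter $\theta^*-(2\Delta/a)u$ reverses every near-tie. It changes only the logits of these arms, each by at most $2\Delta$. Lemma 7 now gives

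$$\frac{3\Lambda}{16}\le\frac{\Delta^2}2\Big(b+2+\frac{60t}d\Big)\le\frac{\Lambda+1}{4d}+\frac{30\Lambda}{256}<\frac{3\Lambda}{16},$$

a contradiction. ∎
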